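# Gâteaux Inverse Derivatives and the Number of Unknowns

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that, if an upper semicontinuous mapping with nonempty bounded values from an open subset of $\mathbb R^n$ to a normed space $Y$ has an odd γ-G inverse derivative everywhere, with $\gamma<1$, then $n\ge\dim Y$. It suffices to take the derivative along one fixed sequence of steps. In that setting oddness cannot be omitted: for each $m$, a continuous mapping from $\mathbb R^3$ to $\mathbb R^m$ is constructed with a bounded, cone-valued 0-G inverse derivative along a fixed sequence at every point of a slab. This yields stably solvable systems of $m$ equations in three unknowns. For $m>3$, neither two unknowns nor a derivative along all small steps is possible in such an example.

**Key Words.** γ-G inverse differentiability, implicit function theorems, overdetermined systems, dimension-raising mappings.

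## 1. Introduction

This paper asks whether the implicit function theorems of Bian (Ref. 1) can apply to a system with more equations than unknowns.

In the classical theorem, and in its versions for Gâteaux differentiable mappings (Refs. 2 and 3), the derivative is a linear surjection, so the answer is no. The inverse derivatives of Welsh (Ref. 4) and of Bian and Webb (Ref. 5) are different. They only assign to each $y$ a direction $\Gamma(x)y$ in which the mapping moves with velocity close to $y$. Theorem 3.1 of Ref. 1 needs no linearity or continuity of $\Gamma$, and its mapping may be non-Lipschitz or set-valued. Rademacher's theorem is then unavailable, as are the results of Preiss and Zajíček (Ref. 6) on directional derivatives of Lipschitz mappings. Openness alone gives no bound either, since open mappings on manifolds of dimension at least three can raise dimension (Refs. 7 and 8). Those examples come with no rate of openness or inverse derivative. The same is true of the recent surjections between cubes with optimal Hölder exponent (Refs. 9 and 10).

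First, we prove that $\dim X\ge\dim Y$ for an upper semicontinuous mapping with nonempty bounded values on a finite-dimensional space $X$, provided that $\gamma<1$ and each $\Gamma(x)$ is odd. Like the proof in Ref. 1, our argument uses only a sequence of steps tending to zero. For continuous single-valued mappings on $\mathbb R^3$, we remove the oddness assumption when all small steps are used and $\gamma<1/60$.

Then, we give an example which limits both results. Along a suitable fixed sequence, and with $\Gamma$ taking values in a pointed cone, three unknowns suffice for any finite number of equations. Two unknowns do not suffice for three equations. The cases left open are listed in Remark 3.1.

## 2. Inverse Differentiability and Dimension

We write $B_X(x,\delta)$ for an open ball and $\overline B_Y$ for the closed unit ball. Throughout, $\Omega\subset X$ is nonempty and open, and $\Delta\subset(0,\infty)$ is a fixed set with $\inf\Delta=0$. A set-valued mapping $F$ is called usc if, for each $x$ and $\varepsilon>0$, we have $F(x')\subset F(x)+\varepsilon\overline B_Y$ for all $x'$ near $x$.

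**Definition 2.1.** A mapping $\Gamma(x):Y\to X$ is a *γ-G inverse derivative of $F$ at $x$ along* $\Delta$ if, for each $y\in Y$ and all small $h\in\Delta$,
$$F(x+h\Gamma(x)y)+h\gamma\|y\|\overline B_Y\supset F(x)+hy+o(h).\tag{1}$$
It is *odd* if $\Gamma(x)(-y)=-\Gamma(x)y$ for all $y$.

The definition in Ref. 1 is the case $\Delta=(0,\infty)$. At a given point, (1) imposes no linear relation on the directions $\Gamma(x)y$. Our first result shows that, at a dense set of points, their positive linear relations are nevertheless inherited approximately by the vectors $y$. The quadratic penalty in the proof is a standard device from the theory of viscosity solutions (Ref. 11).

**Theorem 2.1.** Let $X$ be a Hilbert space and let $Y$ be a normed space. Let $F:\Omega\to2^Y$ be usc with nonempty bounded values, and suppose that $F$ has a γ-G inverse derivative along $\Delta$ at every point. Let $e_1,e_2,\ldots\in\overline B_{Y^*}$. Then there is a dense set of $x\in\Omega$ such that, for all finite families $y_i\in Y$, $\lambda_i\ge0$,
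$$\sum_i\lambda_i\Gamma(x)y_i=0\quad\Longrightarrow\quad\sup_j\Big\langle e_j,\sum_i\lambda_iy_i\Big\rangle\le\gamma\sum_i\lambda_i\|y_i\|.\tag{2}$$

**Proof.** The functions $s_j(x)=\sup\{\langle e_j,z\rangle:z\in F(x)\}$ are finite and upper semicontinuous. By (1),
$$s_j(x+h\Gamma(x)y)\ge s_j(x)+h(\langle e_j,y\rangle-\gamma\|y\|)-\|o(h)\|,\tag{3}$$
with a remainder independent of $j$.

Let $\mathcal T$ be the weakest refinement of the norm topology on $\Omega$ making every $s_j$ continuous. Then $(\Omega,\mathcal T)$ is homeomorphic to the graph of $(s_j)$ in $\Omega\times\mathbb R^{\mathbb N}$. This graph is defined by the closed conditions $t_j\le s_j(x)$ and the open conditions $s_j(x)<t_j+1/k$. Hence it is a $G_\delta$ set, and $(\Omega,\mathcal T)$ is a Baire space.

Let $E_{jk}$ consist of those $x$ for which there are finitely many $v_i\in k\overline B_X$ and $\lambda_i\ge0$, with $\sum\lambda_i=1$ and $\sum\lambda_iv_i=0$, such that the following holds. For all $h\in\Delta\cap(0,1/k]$ and all $l$, the points $x+hv_i$ lie in $\Omega$ and
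$$\sum_i\lambda_is_j(x+hv_i)\ge s_j(x)+h/k,\qquad\sum_i\lambda_is_l(x+hv_i)\ge s_l(x)-kh.\tag{4}$$
By (3), a point where (2) fails belongs to some $E_{jk}$. So it suffices to show that each $E_{jk}$ is $\mathcal T$-nowhere dense.

Suppose that $E_{jk}$ is $\mathcal T$-dense in
$$O=\{x\in\Omega:\|x-x_0\|<\rho,\ |s_l(x)-s_l(x_0)|<\rho\text{ for }l\le q\},\qquad q\ge j.$$
Put $\mu=1/(2qk^2)$ and $u=s_j+\mu\sum_{l\le q}s_l$. Choose a closed ball $C\subset\Omega$, with center $x_0$ and radius $\delta<\rho$, on which $s_l\le s_l(x_0)+\mu\rho/4$ for all $l\le q$. The coefficients in $u$ are at least $\mu$ and have sum at most 2. Therefore,
$$x\in C,\quad u(x)>u(x_0)-\mu\rho/2\quad\Longrightarrow\quad x\in O.\tag{5}$$
Take $\Lambda>0$ so large that $\psi(x)=u(x)-\Lambda\|x-x_0\|^2$ is at most $u(x_0)-\mu\rho/2$ on $C\setminus B_X(x_0,\delta/2)$. Fix $h\in\Delta$ with
$$h\le1/k,\qquad hk<\delta/2,\qquad\beta:=h/(2k)-\Lambda k^2h^2>0.$$

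For $0<\varepsilon<\min\{\beta,\mu\rho/2\}$, the nonempty set $\{x\in C:\psi(x)>\sup_C\psi-\varepsilon\}$ lies in $B_X(x_0,\delta/2)$ and is $\mathcal T$-open. It lies in $O$ by (5), so it contains a point $x\in E_{jk}$. The corresponding points $x+hv_i$ belong to $C$. From (4) and $\sum\lambda_iv_i=0$, we get
$$\sum_i\lambda_i\psi(x+hv_i)\ge\psi(x)+\beta>\sup_C\psi,$$
a contradiction. □

**Theorem 2.2.** Let $F$ be as in Theorem 2.1, with $X=\mathbb R^n$. Then $\dim Y\le n$ in each of the following cases:

(i) $\gamma<1$ and every $\Gamma(x)$ is odd;

(ii) $\gamma=0$ and, for every $x$, the convex cone generated by $\Gamma(x)Y$ is a linear subspace.

**Proof.** Suppose that $Y$ has a subspace $Y_0$ of dimension $n+1$.

(i) Choose $(e_j)$ norming $Y_0$, and choose $x$ satisfying (2). Cover the unit sphere of $Y_0$ by open balls of radius $1-\gamma$ centered at a finite symmetric set of unit vectors $y_i$. Put $\lambda_i(y)=\max\{0,1-\gamma-\|y-y_i\|\}$. The mapping $y\mapsto\sum\lambda_i(y)\Gamma(x)y_i$ is continuous and odd, so by the Borsuk–Ulam theorem it vanishes at a unit vector $y\in Y_0$. Since $\|y_i-y\|<1-\gamma$ whenever $\lambda_i(y)>0$, we have $\|\sum\lambda_i(y)y_i\|>\gamma\sum\lambda_i(y)$. This contradicts (2).

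(ii) Take a linear surjection $P:Y\to\mathbb R^{n+1}$ with components in $\overline B_{Y^*}$. Choose $x$ satisfying (2) for these components and their negatives. Let $C$ be the convex cone generated by the pairs $(\Gamma(x)y,Py)$. By (2), $(0,z)\in C$ implies $z=0$. If $(v,z)\in C$, our assumption gives some $(-v,z')\in C$, and then $z'=-z$. Thus $C$ is a subspace which projects injectively into $\mathbb R^n$ and onto $\mathbb R^{n+1}$. This is impossible. □

A closed single-valued mapping into a finite-dimensional space is bounded on some ball, by Baire's theorem, and hence continuous there. So Theorem 2.2 covers these mappings too.

**Remark 2.1.** The bound in (i) fails for $\gamma=1$, since $\Gamma=0$ then satisfies (1). It fails for set-valued mappings without oddness: take $F(x)=x\overline B_Y$ on $(0,\infty)$ and $\Gamma(x)y=\|y\|$. A continuous single-valued example is given in Theorem 3.1.

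In three variables, oddness can be replaced by the use of all small steps. Call a continuous curve $c:[0,t]\to E$, $t>0$, a *lift of $q$ at $x$* for a mapping $\Phi$ on $E$ if $c(0)=x$ and $\Phi(c(s))=\Phi(x)+sq$.

**Lemma 2.1.** Let $\Phi$ map a nonempty subset $E$ of a plane into a vector space. Let $q_1,q_2,q_3$ be pairwise linearly independent, and let $q_0$ lie outside their span. Then some $q_i$ has no lift at some point of $E$.

**Proof.** Otherwise, take a lift of $q_0$, and at each of its points take lifts of $q_1,q_2,q_3$. Comparing values of $\Phi$, we see that these form uncountably many pairwise disjoint triods (unions of three arcs meeting only in a common endpoint). By Moore's theorem (Ref. 12), the plane contains no such family. □

**Theorem 2.3.** Let $\Omega\subset\mathbb R^3$, let $Y$ be a normed space, and let $f:\Omega\to Y$ be continuous. If $f$ has a γ-G inverse derivative along $(0,\infty)$ at every point, with $\gamma<1/60$, then $\dim Y\le3$.

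**Proof.** Suppose that $\dim Y\ge4$. By Auerbach's lemma and the Hahn–Banach theorem, some operator of norm one from $Y$ to $(\mathbb R^4,\|\cdot\|_\infty)$ takes four unit vectors to the standard basis $y_1,\ldots,y_4$. Compose $f$ with it. For each $x$, there are now $v_1,\ldots,v_4$ with
$$\limsup_{h\downarrow0}h^{-1}\|f(x+hv_i)-f(x)-hy_i\|_\infty\le\gamma.$$
No $v_i$ is zero. If $v_j=\lambda v_i$ with $i\ne j$ and $0<\lambda\le1$, then $\|y_j-\lambda y_i\|_\infty\le2\gamma$, which is false. So the span of the $v_i$ has dimension at least two.

Choose among the $v_i$ a basis of this span with maximal volume. All coordinates of all the $v_i$ then lie in $[-1,1]$. The difference of two coordinate functionals takes the values $1$ and $-1$ on two of the $v_i$, and has modulus at most 2 on the others. Hence there are a nonzero rational functional $p$ and rational numbers $\alpha_i\in[-2,2]$, two of which equal $1$ and $-1$, such that, for some integer $k$,
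$$\|v_i\|\le k,\qquad|p(v_i)-\alpha_i|\le\tfrac1{60},\qquad\|f(x+hv_i)-f(x)-hy_i\|_\infty\le\tfrac h{60}\quad(0\le h\le k^{-2}).\tag{6}$$

For fixed $p$, $(\alpha_i)$, $k$, the points with $d(x,\mathbb R^3\setminus\Omega)\ge2/k$ at which (6) has a solution $(v_i)$ form a closed set. By Baire's theorem, one of these sets contains an open ball $O$. Relabel so that $\alpha_1=1$ and $\alpha_2=-1$, and let $\Phi=(p,f_2,f_3,f_4)$. At any point of $O$, the step $hv_i$ changes $\Phi$ by $h\beta_i$ with error at most $h/60$, where
$$\beta_1=(1,0,0,0),\quad\beta_2=(-1,1,0,0),\quad\beta_3=(\alpha_3,0,1,0),\quad\beta_4=(\alpha_4,0,0,1).$$

Let $q=(0,16,a,b)$ with $a,b\in[1,2]$. If $\|z-q\|_\infty\le1$, then $z=\sum c_i\beta_i$ with $c_1\in[2,30]$, $c_2\in[15,17]$ and $c_3,c_4\in[0,3]$. So, for small $\theta>0$, four successive steps change $\Phi$ by $\theta z$ with error at most $53\theta/60$. Starting at any $x_0\in O$, induction gives points $x_j$ with
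$$\|\Phi(x_j)-\Phi(x_0)-j\theta q\|_\infty\le\theta,\qquad\|x_{j+1}-x_j\|\le53k\theta,$$
for $j\theta$ in an interval independent of $\theta$. Letting $\theta\to0$, the Arzelà–Ascoli theorem gives a lift of $q$ at $x_0$. It stays in the plane $p=p(x_0)$. Taking $(a,b)=(1,2)$ for $q_0$, and $(1,1)$, $(3/2,1)$, $(2,1)$ for $q_1,q_2,q_3$, contradicts Lemma 2.1. □

## 3. Implicit Function Theorems for Overdetermined Systems

We first record that a sequence of steps is enough for solvability. This is the argument of Ref. 1; see also Ref. 13 for the corresponding criteria with contingent derivatives.

**Proposition 3.1.** Let $X,Y$ be Banach spaces, let $K\subset X$ be a closed convex cone, let $x_0\in K$, and let $f:K\to Y$ be continuous. Suppose that, at each $x\in K\cap B_X(x_0,\delta)$, $f$ has a γ-G inverse derivative along $\Delta$ with $\gamma<1$, $\Gamma(x)y\in K$ and $\|\Gamma(x)y\|\le M\|y\|$. Put $C=M/(1-\gamma)$. Then
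$$d(x,f^{-1}(y))\le C\|f(x)-y\|\tag{7}$$
whenever $x\in K$ and $\|x-x_0\|+C\|f(x)-y\|<\delta$. If $\dim X\le2$, then $\dim Y\le\dim X$.

**Proof.** Take $C'>C$ close to $C$. Ekeland's principle gives $x'\in K\cap B_X(x_0,\delta)$, with $\|x'-x\|\le C'\|f(x)-y\|$, which minimizes $\|f(\cdot)-y\|+\|\cdot-x'\|/C'$ on $K$. Let $z=y-f(x')$. The step $h\Gamma(x')z$, $h\in\Delta$, changes this function by at most $h\|z\|(\gamma-1+M/C')+o(h)$. So $z=0$, and (7) follows.

If $\dim X<\infty$, repeated use of (7) along a segment and the Arzelà–Ascoli theorem give a lift of every $y\in Y$ at every point of $K\cap B_X(x_0,\delta)$; this lifting argument is known from Ref. 14. Hence $X$ contains an arc if $\dim Y\ge1$, and a triod if $\dim Y\ge2$. If $\dim Y\ge3$, Lemma 2.1 shows that $\dim X\ge3$. □

We now turn to the example. It alternates two operations: thickening a graph to a region, and weaving a new graph through that region. The use of thin tubes in general position is borrowed from the topological constructions of Refs. 7 and 8. The additional work lies in retaining a rate of descent and a straight ray at every point.

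Fix $m$. All norms on $\mathbb R^2$, $\mathbb R^3$, $\mathbb R^m$ are Euclidean, and products carry the maximum metric. Write $x=(\tau,p)\in\mathbb R\times\mathbb R^2$, and call $\tau$ the time. Let
$$S=[0,3]\times\mathbb R^2,\qquad S_T=[0,T]\times\mathbb R^2\quad(1<T\le3/2).$$
Let $B$ be the closed unit ball of $\mathbb R^m$, let $D$ be the open unit disk of $\mathbb R^2$, and put $\hat b=(1,b)$ for $b\in\mathbb R^2$. All our constructions are $\mathbb Z^2$-periodic in $p$, and the words compact and finite are meant modulo periods.

An *arc* $c$ is a piecewise $C^1$ curve $\tau\mapsto(\tau,p(\tau))$, possibly a single point. Its ends are $c^-,c^+$, its duration is $|c|$, and its *slopes* are the one-sided derivatives of $p$. A *slope field* is a relatively open subset $A$ of $\{(x,b)\in S\times D:\tau<2\}$, with sections $A(x)$. An arc is *$A$-admissible* if its slopes at each of its points $x$ belong to the convex hull $\operatorname{co}A(x)$.

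**Definition 3.1.** Let $f:S\to\mathbb R^m$ be continuous. The pair $(f,A)$ is *$(r,\sigma,T)$-controllable* if, whenever $x\in S_T$ and $\|y-f(x)\|=r$, there is an $A$-admissible arc $c$ from $x$ with
$$\operatorname{diam}f(c)<2r,\qquad\|y-f(c^+)\|+\sigma|c|<r.\tag{8}$$

**Definition 3.2.** A *$(\sigma,T)$-corridor* for $A$ consists of a continuous mapping $g:S\times B\to\mathbb R^m$, injective in its second variable, and a compact set $Z\subset S_T\times B\times D$, such that:

(C1) $\emptyset\ne Z(x,w)\subset Z(x,tw)\subset A(x)$ for $x\in S_T$, $w\in B$, $t\in[0,1]$.

(C2) For some $h_0\in(0,1]$, we have $g(x,w)+sy\in g(x+s\hat b,B)$ whenever $(x,w,b)\in Z$, $0\le s\le h_0$ and $\|y\|\le\sigma$.

**Lemma 3.1.** If $(f,A)$ is $(r,\sigma,T)$-controllable, $1<\sigma'<\sigma$ and $1<T'<T$, then $A$ has a $(\sigma',T')$-corridor with $\|g(x,w)-f(x)\|\le9r$.

**Proof.** Admissibility and (8) persist when the arc is translated slightly and $y$ is changed slightly. So all the arcs needed in Definition 3.1 can be taken from finitely many compact families of translates. Let $\mathcal P$ consist of these arcs, their terminal parts, and all single points of $S$.

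The pairs (point, slope) occurring in $\mathcal P$ form a compact set. For each such pair $(x',\bar b)$, the slope $\bar b$ is interior to the convex hull of finitely many points of $A(x')$, and the same points serve for all nearby pairs. Hence there are a compact $A^0\subset A$ and $\delta\in(0,T-T')$ such that $\bar b\in\operatorname{co}A^0(x)$ for every such pair and every $x\in S$ with $\|x-x'\|\le\delta$.

Define the continuous function
$$V(x,z)=\min_{c\in\mathcal P}\big\{\|z-f(c^+)\|+\sigma|c|+\Lambda\|x-c^-\|^2\big\}.$$
Comparison with $c=\{x\}$ gives $\Lambda\|x-c^-\|^2\le2\sup\|f\|$ for every minimizer. Take $\Lambda$ so large that this forces $\|x-c^-\|\le\delta$ and $\|f(x)-f(c^-)\|\le r$. Then $\|f(c^+)-f(x)\|\le3r$ for every minimizer, so
$$\|z-f(x)\|-3r\le V(x,z)\le\|z-f(x)\|.$$
For the same reason, $\lambda\mapsto V(x,f(x)+\lambda e)$ is strictly increasing on $[3r,\infty)$ for each unit vector $e$. It takes the value $6r$ at a unique point $\lambda(x,e)\in[6r,9r]$, which depends continuously on $(x,e)$. Put
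$$g(x,te)=f(x)+t\lambda(x,e)e,\qquad0\le t\le1.$$
Then $g(x,B)=\{z:V(x,z)\le6r\}$.

Let $x\in S_{T'}$ and $z=g(x,e)$, and let $c$ be a minimizer for $(x,z)$. We have $c^-\in S_T$ and $\|z-f(c^-)\|>r$. If $c$ were a point, (8) with $y$ on the segment from $f(c^-)$ to $z$ would give a smaller value. So $c$ has an initial slope $\bar b$. Put $\xi=2\Lambda(x-c^-)$. Comparing $c$ with its terminal parts gives $\xi\cdot(1,\bar b)\le-\sigma$. Therefore $\xi\cdot\hat b\le-\sigma$ for some $b\in A^0(x)$.

Since $\|f(x)-f(c^+)\|\le3r\le\|z-f(c^+)\|$, convexity gives $\|g(x,te)-f(c^+)\|\le\|z-f(c^+)\|$ for $0\le t\le1$. Using the same arc $c$, we obtain, for $\|y\|\le\sigma'$,
$$V(x+s\hat b,\,g(x,te)+sy)\le6r-(\sigma-\sigma')s+2\Lambda s^2\le6r$$
if $0\le s\le h_0:=\min\{1,(\sigma-\sigma')/(2\Lambda)\}$.

Let $Z$ consist of the triples $(x,w,b)$, with $x\in S_{T'}$ and $b\in A^0(x)$, such that the inclusion in (C2), with $\sigma'$, holds at $(x,tw,b)$ for all $t\in[0,1]$. This set is compact and satisfies (C1) and (C2). □

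**Lemma 3.2.** Let $(g,Z)$ be a $(\sigma,T)$-corridor for $A$. Let $1<\sigma'<\sigma$, $1<T'<T$ and $0<\varepsilon<1/2$. Then there are $h\in(0,\varepsilon)$, $r\in(0,\varepsilon h]$, a continuous $f$ with $f(x)\in g(x,B)$, and a slope field $A'\subset A$, such that $(f,A')$ is $(r,\sigma',T')$-controllable and every $(x,b)\in A'$ has the following property:

(P) For all $s\in[\varepsilon,1/\varepsilon]$ and $\|y\|\le s$, there is $s'$ with $|s'-s|<\varepsilon$ and $\|f(x+hs'\hat b)-f(x)-hy\|<\varepsilon h$.

**Proof.** *Step 1. Constants.* Choose $h$ with $0<h/\varepsilon\le\min\{h_0,(T-T')/4\}$. By (C1), (C2) and compactness, there is $\kappa>0$ such that each $(x,w,b)\in S\times B\times\mathbb R^2$ within $3\kappa$ of $Z$ satisfies
$$b\in A(x),\qquad d\big(g(x,w)+hy,\ g(x+hs\hat b,B)\big)<\varepsilon h/2\tag{9}$$
for all $s,y$ as in (P).

For $(x,w,b)\in Z$ and $\|y_0\|=\sigma$, (C2) defines a curve $w(s)$ in $B$ by
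$$g(x+s\hat b,w(s))=g(x,w)+sy_0.\tag{10}$$
These curves are equicontinuous, because $(x,w)\mapsto(x,g(x,w))$ has a uniformly continuous inverse. Choose $r\in(0,\varepsilon h]$ so that $2s\le\kappa/4$ and $\|w(s)-w\|\le\kappa/4$ for $0\le s\le r/\sigma$.

Next, let $\eta>0$ be small relative to all these data. The constants in $O(\cdot)$ below are absolute. Take finite $\eta$-nets $W\subset B$ and $E\subset D$, and let $N$ be the cardinality of $W$. Choose $\theta\le\min\{\eta^2,\eta/N\}$ so that $T/\theta$ is an integer and each curve $w(s)$ varies by at most $\eta$ in time $\theta$.

Call a *state* $(w,b)\in W\times E$ *allowed at $x$* if $(x,w,b)$ is within $\kappa/2$ of $Z$. By (C1), at each $x\in S_T$, every $w\in W$ belongs to an allowed state.

*Step 2. A forest of tubes.* We work successively in the layers $j\theta\le\tau\le(j+1)\theta$, $0\le j<T/\theta$. In each layer we place finitely many *edges*, which are segments crossing it. The later endpoint of an edge is a *node* and carries a state. Each edge $e$ has a *label* $w_e(\tau)\in B$. Put $\rho_{-1}=\eta\theta$. Given $\rho_{j-1}$, layer $j$ is built as follows.

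(a) Let $x$ be a node at time $j\theta$, with state $(w,b)$. For each state $(w',b')$ allowed at $x+\theta\hat b$ with $\|w'-w\|\le3\eta$, draw an edge from $x$ with slope on the circle of radius $\eta$ about $b$. Give its endpoint the state $(w',b')$. Its label is $w$ in the first half of the layer, and passes linearly to $w'$ in the second half. These edges are called *siblings*. Each previously placed edge excludes only finitely many slopes on the circle, so we can arrange that edges meet only as siblings at their starting node.

(b) Let $w^j$ run cyclically through $W$ as $j$ increases. Add *root edges* with the constant label $w^j$, whose midpoints are $\delta_j$-dense in the middle plane of the layer, where
$$\delta_j=\varepsilon h\eta\rho_{j-1}/4.$$
Each has a slope $b$ such that $(w^j,b)$ is allowed at some point within $\eta$ of its midpoint, and its endpoint has that state. By small translations, we make the root edges disjoint from each other and from the edges in (a).

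(c) Choose $0<\rho_j\le\rho_{j-1}/2$ so that the closed disks of radius $\rho_j$ about the edges, taken in each plane of constant time, are disjoint, except for siblings before the middle of the layer.

Let $\rho(\tau)$ equal $\rho_j$ in the first half of layer $j$ and pass linearly to $\rho_{j+1}$ in the second half; keep it constant in the last layer. On a root edge, let $a_e(\tau)$ rise linearly from 0 to 1 in the first half and equal 1 afterwards. On other edges, let $a_e=1$. If $p_e(\tau)$ is the position of $e$, define the *height*
$$t_e(\tau,p)=a_e(\tau)-\|p-p_e(\tau)\|/\rho(\tau).$$
The *tube* of $e$ is the set $\{t_e\ge0\}$.

Put $H=0$ outside the tubes. In the tubes, put $H=t_ew_e$, where $e$ has the greatest height. Overlapping tubes in a layer have equal labels where they overlap, and the definitions agree on the planes between layers. So $H:S_T\to B$ is continuous. Extend it independently of time for $\tau\ge T$, and set
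$$f(x)=g(x,H(x)),\qquad A'=\{(x,b)\in A:\text{(P) holds}\}.$$
The set $A'$ is open, since the pairs $(s,y)$ in (P) form a compact set.

*Step 3. Good slopes.* We claim that
$$\tau\le T'+h,\quad d\big((x,H(x),b),Z\big)\le\kappa\quad\Longrightarrow\quad b\in\operatorname{co}A'(x).\tag{11}$$
Suppose first only that this distance is at most $2\kappa$. Go in order through the layers whose middle times are at least $\tau+\varepsilon h$. At layer $j$, change the current slope, initially $b$, by at most $\delta_j/(\varepsilon h)$, so that the ray from $x$ passes through the midpoint of a root edge. The final slope $b'$ is within $\eta$ of $b$. The changes made after layer $j$ move the ray in that layer by at most $4\delta_{j+1}/(\varepsilon h)=\eta\rho_j$. So, at the middle time of each of these layers, the final ray meets a point where $\|H-w^j\|\le\eta$.

Given $s,y$ as in (P), (9) provides $w^*\in B$ with
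$$\|g(x+hs\hat b',w^*)-f(x)-hy\|<\varepsilon h/2.$$
Some layer with $\|w^j-w^*\|\le\eta$ has a middle time $\tau+hs'$ with $0\le h(s'-s)\le N\theta\le\eta$. For small $\eta$, the uniform continuity of $g$ gives (P). Hence $b'\in A'(x)$.

Under the assumption of (11), apply this to $b+\kappa u$ for each unit vector $u$. We obtain $b'\in A'(x)$ with $u\cdot(b'-b)>0$. The separation theorem proves (11).

*Step 4. Motion in the tubes.* A point in the tube of $e$ has the form
$$p=p_e(\tau)+\rho(\tau)(a_e(\tau)-t)u,\qquad\|u\|=1,$$
where $t$ is its height. We use arcs which follow one edge in each layer. They keep $t,u$ fixed in the first half, and may change $t$ and rotate $u$, at constant rates, over the second half. Their slopes differ from that of the edge by $O(\rho_0/\theta)=O(\eta)$.

Along such an arc, $H=tw_e$ as long as $e$ has the greatest height. Only a sibling can interfere, and only in the first half. There the offset $d=p-p_e$ is constant, and the sibling is at $p_e+\lambda\beta$, where $\lambda$ is the time since the node and $\beta$ is the difference of slopes. For $\lambda>0$, the required inequality $\|d-\lambda\beta\|\ge\|d\|$ reads
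$$2d\cdot\beta\le\lambda\|\beta\|^2.$$
Once true, it remains true. It holds from the start if the slope of $e$ has the largest scalar product with $u$ among the siblings. So, at each node, some outgoing edge can be followed. Since the slopes of siblings lie on a circle, any prescribed outgoing edge can be followed if $u$ is rotated suitably in the preceding half-layer.

By (C1), the triple (point, $H$, slope) stays within $\kappa/2+O(\eta)\le\kappa$ of $Z$ along these arcs. By (11), they are $A'$-admissible up to time $T'+h$.

*Step 5. Reaching an edge.* Let $x\in S_{T'}$. We construct an admissible arc of duration $O(\eta)$, along which $H=H(x)+O(\eta)$, from $x$ to a node whose label is within $\eta$ of $H(x)$.

If $x$ is outside the tubes, take $b\in Z(x,0)$. A slope within $\eta$ of $b$ leads to a root midpoint in the next layer. Follow it until the first contact with a tube. On this segment $H=0$, and it is admissible by (11).

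Now follow an edge of greatest height, taking the incoming edge if we are in the disk about a node. Keep $t,u$ fixed to the end of the layer, and pass through one more layer at the same height. By Step 4, we can choose all later edges freely. In particular, the next label can be any point of $W$ within $3\eta$ of the current one. At this moment, the height $t$ and the label $w_0$ satisfy $tw_0=H(x)+O(\eta)$.

Choose $1=\mu_0>\cdots>\mu_J=t$ with gaps at most $\eta$ and $J\le1+1/\eta$; take $J=0$ if $t=1$. Pass through labels $w_i$ with $\|w_i-\mu_iw_0\|\le\eta$, using the heights $t_i=t/\mu_i$ for $i<J$ and $t_J=1$. Between consecutive nodes, the product of the height and $\mu_{i+1}$ lies in $[t-\eta,t]$. Hence $H=tw_0+O(\eta)$ throughout.

The height is now 1, so we are at a node. A bounded number of further edges brings the label within $\eta$ of $H(x)$. The total duration is $O(\theta/\eta)=O(\eta)$.

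*Step 6. Controllability.* Let $\|y-f(x)\|=r$. Take $b\in Z(x,H(x))$, and take $b^*\in E$ within $\eta$ of $b$. Let $w(s)$, $0\le s\le r/\sigma$, solve (10) with $w=H(x)$ and $y_0=\sigma(y-f(x))/r$.

Continue the arc of Step 5 along the edges themselves, through states $(w_i,b^*)$ with $\|w_i-w(i\theta)\|\le\eta$, $0\le i\le r/(\sigma\theta)$. Consecutive labels differ by at most $3\eta$. The states are allowed, since the relevant triples are within $\kappa/4+O(\eta)$ of $(x,H(x),b)$.

The resulting arc $c$ has duration at most $r/\sigma+O(\eta)\le h$, so it is $A'$-admissible. The curve $(c,H\circ c)$ stays within $O(\eta)$ of the curve $(x+s\hat b,w(s))$, and ends within $O(\eta)$ of its end. By (10),
$$\operatorname{diam}f(c)\le r+o(1),\qquad\|y-f(c^+)\|+\sigma'|c|\le r\sigma'/\sigma+o(1)$$
as $\eta\to0$, uniformly in $x,y$. For small $\eta$, this is (8). □

**Theorem 3.1.** Let $m\ge1$ and $K=\{(\tau,p)\in\mathbb R^3:\|p\|\le\tau\}$. There are a continuous mapping $F:\mathbb R^3\to\mathbb R^m$ and a sequence $h_k\downarrow0$ with the following property. For every $x\in[0,1]\times\mathbb R^2$ and every $y\in\mathbb R^m$, there is $\Gamma(x)y\in K$ such that
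$$\|\Gamma(x)y\|\le3\|y\|,\qquad\lim_{k\to\infty}\frac{F(x+h_k\Gamma(x)y)-F(x)}{h_k}=y.$$
For each $x$, all the vectors $\Gamma(x)y$ lie on one half-line.

**Proof.** Let $A_0=\{(x,b)\in S\times D:\tau<2\}$. The mapping $g(x,w)=2(1+\tau)w$ and the set $Z=S_{3/2}\times B\times\{0\}$ form a $(2,3/2)$-corridor for $A_0$. Apply Lemmas 3.2 and 3.1 alternately, keeping $\sigma$ and $T$ above 1.

The $k$th use of Lemma 3.2, with parameter $\varepsilon_k$, gives $f_k,A_k,h_k,r_k$. Choose the next parameter $\varepsilon_{k+1}\le r_k/2$ so that
$$\|x-x'\|\le3\varepsilon_{k+1}\quad\Longrightarrow\quad\|f_k(x)-f_k(x')\|\le\varepsilon_kh_k.\tag{12}$$
Each of the sequences $\varepsilon_k,h_k,r_k$ decreases by at least one half at each step, and $\|f_{k+1}-f_k\|\le9r_k$. So $f_k$ converges uniformly to a continuous $F$ with
$$\|F-f_k\|\le18\varepsilon_kh_k.\tag{13}$$
Extend $F$ to $\mathbb R^3$, independently of time for $\tau\le0$ and for $\tau\ge3$.

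Fix $x\in[0,1]\times\mathbb R^2$. By controllability, the decreasing sets $A_k(x)$ are nonempty. Let $b$ belong to all their closures. Then $(x,b)$ satisfies (P), with nonstrict inequalities, at every stage $k$.

Put $\Gamma(x)0=0$. For $y\ne0$, choose $l$ with $\varepsilon_l\le\min\{\|y\|/4,\,1/(2\|y\|)\}$, and put $s_{l-1}=3\|y\|/2$. For $k\ge l$, (P) gives successively numbers $s_k$ with
$$|s_k-s_{k-1}|\le\varepsilon_k,\qquad\|f_k(x+h_ks_k\hat b)-f_k(x)-h_ky\|\le\varepsilon_kh_k.$$
Indeed, all the $s_k$ remain in $[\|y\|,2\|y\|]$, so (P) applies at each stage. Their limit $s$ satisfies $|s-s_k|\le2\varepsilon_{k+1}$. By (12) and (13),
$$\|F(x+h_ks\hat b)-F(x)-h_ky\|\le38\varepsilon_kh_k.$$
Thus $\Gamma(x)y=s\hat b$ has the required properties. □

**Corollary 3.1.** Let $F,K$ be as in Theorem 3.1, and let $U$ be a metric space. Let $G:K\times U\to\mathbb R^m$ be Lipschitz in $x$ with constant $k<1/3$ and Lipschitz in $u$ with constant $l$. Suppose that $F(0)+G(0,u_0)=0$. Then the solution set
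$$W(u)=\{x\in K:F(x)+G(x,u)=0\}$$
of these $m$ equations in three unknowns is nonempty for all $u$ near $u_0$. Moreover, $W$ is pseudo-Lipschitz around $(u_0,0)$ with constant $3l/(1-3k)$.

**Proof.** On $K\cap B_{\mathbb R^3}(0,1)$, $\Gamma$ is a $3k$-G inverse derivative of $F+G(\cdot,u)$ along $\{h_j\}$. Apply (7) with $y=0$, first at $x=0$ and then at points $x\in W(u')$ near 0. At the latter points, $\|F(x)+G(x,u)\|\le l\,d(u,u')$. □

**Remark 3.1.** For $m>3$, Theorem 3.1 cannot be improved in any of three directions. The inverse derivative cannot be made odd, even with $K=\mathbb R^3$ (Theorem 2.2). The sequence cannot be replaced by all small steps (Theorem 2.3). The number of unknowns cannot be reduced (Proposition 3.1).

In particular, the example satisfies the sequential form of the definition in Ref. 1, and not its original form. We do not know whether a continuous single-valued mapping on $\mathbb R^n$ can raise dimension under the original definition, with $\Gamma$ not odd, when $n\ge4$, or when $n=3$ and $1/60\le\gamma<1$. The lower bounds of Section 2 also do not cover discontinuous closed mappings into infinite-dimensional spaces.
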